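# The Power of Membership Queries in Multiclass Testable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange and Qiao [LQ25] showed that, for Boolean concepts, a testable learner with membership queries (TL-Q) yields a sample-based agnostic learner with polynomial overhead. We determine how far this result extends as the number of labels $k$ grows.

We convert a TL-Q algorithm with running time $t$ and sufficiently small excess error $\varepsilon$ into a sample-based learner, for any fixed target error, that runs in time
$$(tk/\varepsilon)^{O(1+\log k/\log(1/\varepsilon))}.$$
Our main result is that this exponent is optimal if learning sparse parities with noise is hard. In particular, any superconstant number of labels allows a superpolynomial speedup. There is a class with a polynomial-time TL-Q algorithm for $\varepsilon=o(1)$, on which no polynomial-time sample-based learner reaches even 1% accuracy from noiseless data.

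We also give two separations over the uniform distribution. With long labels, modular square roots have a fully polynomial TL-Q algorithm, although learning them from samples is as hard as factoring. With two labels, the overhead in time and samples must be at least nearly quadratic if pseudorandom functions exist.

## 1 Introduction

A testable learner [RV23] may rely on an assumption about the input distribution, but it must protect its user when the assumption is false. It either returns a hypothesis or rejects, subject to two requirements.

- **Soundness:** On every distribution, it is unlikely to return a hypothesis with error above $\mathsf{opt}+\varepsilon$, where $\mathsf{opt}$ is the error of the best concept.
- **Completeness:** On distributions satisfying the assumption, it is unlikely to reject.

In *testable learning with queries* (TL-Q), the learner can also ask for the label of any input.

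### 1.1 Known Limitations of Membership Queries

Feldman [Fel09] proved that queries give at most a polynomial speedup in distribution-free agnostic learning. For a fixed distribution they can give a superpolynomial one, assuming one-way functions. Lange and Qiao [LQ25] showed that testable learning resembles the distribution-free setting: a TL-Q algorithm with running time $t$ yields a distribution-specific agnostic learner that uses only samples and runs in time $\mathrm{poly}(t)$.

Feldman's distribution-free argument runs the query learner on an empirical distribution, and it works for any set of labels. The argument of [LQ25] runs the learner on random labels, and it is given only for Boolean concepts.

**Question 1.** For how many labels does the limitation on TL-Q persist, and what is the cost of removing the queries?

### 1.2 The Power of Membership Queries with More Labels

One might expect $k$ labels to cost a factor of $\mathrm{poly}(k)$. We show that the number of labels enters the *exponent*. Our assumption is the hardness of learning sparse parities with noise (LSPN), which [LQ25] uses to show that queries do not help for juntas.

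**Theorem 1.1** (Theorem 3.1, informal). *Suppose LSPN is hard and $64/\varepsilon\le k\le n$. Some $k$-label class has a $\mathrm{poly}(n)$-time TL-Q algorithm with excess error $\varepsilon$ over a distribution family $\mathcal F$, while sample-based learning over $\mathcal F$ requires time $n^{\Omega(\log k/\log(1/\varepsilon))}$. The lower bound holds even if the data are noiseless and only an $\varepsilon$ fraction of the predictions must be correct.*

Taking $\varepsilon=2^{-\sqrt{\log k}}$ gives the following.

**Corollary 1.2.** *If LSPN is hard, then for every $k=\omega(1)$ with $k\le n$, polynomial-time TL-Q with error $\mathsf{opt}+o(1)$ does not imply polynomial-time sample-based learning to any constant accuracy.*

We prove a matching upper bound. As in [LQ25], we assume that no single input has large probability.

**Theorem 1.3** (Theorem 4.1, informal). *Fix a target excess error. For all sufficiently small $\varepsilon$, a $k$-label TL-Q algorithm with excess error $\varepsilon$ and time $t$ yields a sample-based agnostic learner with time $(tk/\varepsilon)^{O(1+\log k/\log(1/\varepsilon))}$.*

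Thus, under LSPN, queries can always be removed at polynomial cost exactly when $k\le\mathrm{poly}(1/\varepsilon)$.

Two further examples concern the uniform distribution. In the first, the TL-Q algorithm is efficient for all $\varepsilon$ at once.

**Theorem 1.4** (Theorem 5.1, informal). *Modular square roots, with $O(n)$-bit labels, have a $\mathrm{poly}(n/\varepsilon)$-time TL-Q algorithm. Learning them from samples is as hard as factoring the modulus.*

The second is Boolean. The reduction of [LQ25] roughly cubes the number of samples and queries. We show that this exponent cannot be brought below two.

**Theorem 1.5** (Theorem 5.3, informal). *If pseudorandom functions exist, then for every $\delta>0$ some Boolean class has a TL-Q algorithm with polynomial running time $t$, but no polynomial-time learner that uses $t^{2-\delta}$ samples.*

### 1.3 Technical Overview

Given random labels, a testable learner must certify that no concept fits them, and its queries are of no use. With two labels, this ability suffices for learning. With many labels, the certificate may inspect only the first $O(\log(1/\varepsilon))$ bits of each label, so it need not say anything about the remaining bits.

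We therefore split a label into $L\approx\log k/\log(1/\varepsilon)$ symbols. The first symbol is easy to compute. Each later symbol can be computed by querying any function that is noticeably correlated with the preceding symbol.

Now consider an arbitrary target $f$. If $f$ is almost always wrong on some symbol, the learner can compute the first such symbol. It then observes, on the samples themselves, that the concept disagrees with $f$. If there is no such symbol, queries to the last symbol reveal secret keys that make the concept easy to evaluate.

Symbol $j$ is a hash of the solutions to noisy $L$-sparse parity instances, each supplied with all but $j$ of its relevant coordinates. Guessing one coordinate reduces level $j$ to level $j-1$. With queries, the learner makes this guess at one level only. Without queries it would have to recurse, at cost $n^L$.

#### 1.3.1 Removing the Queries

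For the upper bound, we answer queries using a predictor of the labels. If the learner distinguishes real examples from predicted ones, a hybrid argument improves the predictor slightly. The improved predictor calls the old one about $t$ times, so repeating this after every small improvement would take exponential time.

We instead keep the oracle fixed for a whole phase and modify the labels of the examples until the learner accepts them. Circuit sizes only add within a phase. We change the oracle only when doing so lowers the logarithmic loss substantially. A decrease of order $\log(1/\varepsilon)$ per phase, starting from $\log k$, accounts for the exponent.

### 1.4 Related Work and Discussion

**Queries and testable learning.** The closest work is [LQ25]. Bun, Desai and Ferreira Pinto [BDF26] obtain *proper* testable learners from queries, at essentially the running time of known improper learners. They compare the labeled data under the unknown and reference marginals, and our learners in Section 5 follow that approach. Klivans, Patel, Stavropoulos and Vasilyan [KPSV26] show that queries help in the different setting of learning under distribution shift.

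**Refutation and indistinguishability.** Our hybrid argument follows [Vad17, KL18], and improving a predictor with distinguishers follows [TTV09]. Dwork, Kim, Reingold, Rothblum and Yona [DKR+21] study distinguishers with oracle access to the predictor. They identify the recursive growth in size described above and prove hardness using downward self-reducible functions. Our sequence of symbols adapts that idea. We also need efficiently computable concepts and soundness on arbitrary distributions. Reducing the labels to short lists is a known multiclass technique [BDMM23, CEH+25].

**Cryptographic ingredients.** We use Yao's direct product argument [Yao82] and parity-based encryption as in [GRS08]. Letting each key hide only later keys, to avoid circularity, comes from [Fel09]. Theorem 1.4 combines the chosen-message attack on Rabin–Williams signatures [Rab79, Wil80] with the hardness argument of [KV94].

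#### 1.4.1 Directions for Future Work

Theorem 1.1 uses a family of efficiently samplable distributions. We do not know whether LSPN gives the same exponent over the uniform distribution. We have also not optimized the dependence of Theorem 1.3 on the target error.

## 2 Preliminaries

### 2.1 Learning Models

Inputs are bit strings of a fixed length, and labels lie in a set $Y$ of size $k\ge2$. Write $\mathrm{agr}_{\mathcal D}(h,f)=\Pr_{x\sim\mathcal D}[h(x)=f(x)]$. Hypotheses are circuits and need not belong to the class; the reduction of [LQ25] does not use properness. Running times are at least the input length, $\log$ has base two, and $n$ is sufficiently large.

**Definition 2.1** ($\varepsilon$-TL-Q). An $\varepsilon$-TL-Q algorithm for a class $\mathcal C$ over a family $\mathcal F$ receives samples from an arbitrary distribution $\mathcal D$ and query access to an arbitrary function $f$. It outputs a hypothesis or $\bot$.

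- *Soundness:* With probability at most $1/10$, it outputs an $h$ with $\mathrm{agr}_{\mathcal D}(h,f)<\max_{g\in\mathcal C}\mathrm{agr}_{\mathcal D}(g,f)-\varepsilon$.
- *Completeness:* If $\mathcal D\in\mathcal F$, it outputs $\bot$ with probability at most $1/10$.

**Definition 2.2** (Sample-based learning). A sample-based learner with excess error $\gamma$ receives independent pairs $(x,y)$ from any distribution whose $x$-marginal is in $\mathcal F$. With probability at least $2/3$, its output satisfies $\Pr[h(x)=y]\ge\max_{g\in\mathcal C}\Pr[g(x)=y]-\gamma$.

### 2.2 Noisy Parities

A *noisy parity example* for $s\in\mathbb F_2^n$ is a pair $(a,\langle a,s\rangle+e)$, where $a$ is uniform and $e\sim\mathrm{Bern}(1/8)$. The problem $\mathrm{LSPN}(n,L)$ is to recover an arbitrary $s$ of weight $L$ from such examples, with probability $2/3$. We say that *LSPN is hard* if this requires time $n^{\Omega(L)}$ for $L\le\log n$.

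**Fact 2.3** ([BFKL93, KS06]). *Suppose a time-$T$ algorithm distinguishes noisy parity examples for a uniform $s\in\mathbb F_2^n$ from uniform pairs, with advantage $\delta$. Then a uniform $s$ can be recovered from its examples in time $\mathrm{poly}(n,T,1/\delta)$ with probability $\Omega(\delta)$.*

**Fact 2.4** ([GL89]). *Let $F:\mathbb F_2^{b\times N}\to\mathbb F_2^b$ satisfy $\Pr_R[F(R)=Rs]\ge2^{-b}+\delta$. With queries to $F$, one can compute in time $\mathrm{poly}(N,2^b,1/\delta)$ a list that contains $s$ with probability at least $1/2$.*

To derive this vector form, write
$$\Pr_R[F(R)=Rs]=2^{-b}\sum_{a\in\mathbb F_2^b}\mathbb E_R\big[(-1)^{\langle a,F(R)\rangle+a^\top Rs}\big].$$
For some $a\ne0$, the function $(-1)^{\langle a,F(R)\rangle}$ therefore has a Fourier coefficient of at least $\delta$ at the matrix $as^\top$. The Goldreich–Levin algorithm lists all such matrices, and we output their rows.

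## 3 A Lower Bound from Sparse Noisy Parity

This section proves our main theorem. All its implied constants are absolute.

**Theorem 3.1.** *Let $0<\varepsilon\le1/2$, $b=\lceil\log(32/\varepsilon)\rceil$, $2^b\le k\le n$, and $L=\lfloor(\log k)/b\rfloor$. There are a $k$-label class $\mathcal C$ of $n^{O(1)}$-size circuits and a family $\mathcal F$ of distributions with all point masses at most $2^{-n}$, such that:*

1. *$\mathcal C$ has an $\varepsilon$-TL-Q algorithm over $\mathcal F$ that runs in time $n^{O(1)}$.*
2. *Suppose a time-$T$ sample-based algorithm achieves agreement at least $\varepsilon$, with probability $2/3$, whenever the marginal is in $\mathcal F$ and the labels come from a concept in $\mathcal C$. Then $\mathrm{LSPN}(n,L)$ can be solved in time $(nT)^{O(1)}$.*

### 3.1 The Construction

Set
$$\alpha=\varepsilon/16,\qquad Z=2^b,\qquad M=100n,\qquad d_j=4^{b(L+1-j)}\quad(1\le j\le L+1).$$
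Then $2/\alpha\le Z\le n$, $d_1\le n^2$, and $d_{L+1}=1$.

Call $A\in\mathbb F_2^{M\times n}$ *good* if $|As|>2M/5$ for all $s\neq0$, where $|\cdot|$ is Hamming weight. A vector $s$ *opens* $c\in\mathbb F_2^M$ if $|As+c|\le M/5$. When $A$ is good, each $c$ has at most one opening.

A *noise vector* is drawn from $\mathrm{Bern}(1/8)^M$ conditioned on having weight at most $M/5$. By Hoeffding's inequality, the conditioning removes probability at most $\exp(-n)$. Similarly, a uniform $A$ fails to be good with probability at most $2^n\exp(-2n)\le\exp(-n)$.

To encrypt a bit $\beta$ under $w\in\mathbb F_2^n$, output $(B,\,Bw+e+\beta\mathbf 1)$, where $B\in\mathbb F_2^{M\times n}$ is uniform and $e$ is a fresh noise vector. Given $w$, majority decoding always recovers $\beta$. Vectors are encrypted bit by bit.

**Keys.** A key $\kappa$ consists of a good matrix $A$ and pairs $(w_i,c_i)$, for $i\in[Z]$, such that $w_i$ opens $c_i$. Its *header* is $(A,c_1,\dots,c_Z)$. We call the indices $i$ *zones*, and put
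$$W_i=(0,\dots,0,w_{i+1},\dots,w_Z)\in\mathbb F_2^{nZ}.$$

**Tickets.** To draw a *ticket* for zone $i$, choose a uniform $s\in\mathbb F_2^n$ of weight $L$ and a noise vector $e$. The ticket consists of the *puzzle* $As+e$ and an encryption of the *solution* $s$ under $w_i$.

The *level-$j$ hint* is $s$ with its first $\min(j,L)$ ones erased. Thus the level-$0$ hint is $s$, and the hints at levels $L$ and $L+1$ are zero. Consecutive hints differ in at most one coordinate.

**Distributions.** A point $x\sim\mathcal D_\kappa$ has the following parts, drawn with independent randomness.

- The header of $\kappa$ and a uniform zone $i$.
- For each $j\in[L]$, a *block* consisting of $d_j$ tickets for zone $i$, their level-$j$ hints, and a uniform matrix $R_j\in\mathbb F_2^{b\times nd_j}$.
- A *link*, consisting of one more ticket for zone $i$, uniform vectors $u\in\mathbb F_2^n$ and $v\in\mathbb F_2^{nZ}$, and the bit $\langle u,s\rangle+\langle v,W_i\rangle$. Here $s$ is the solution of that ticket.

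We regard the link's ticket, with hint zero, as block $L+1$. The domain consists of all bit strings of this length, parsed in the same way.

**Concepts.** Identify $(\mathbb F_2^b)^L$ with a subset of $Y$. On a point in zone $i$, the concept $g_\kappa$ checks that the header is its own. It decrypts all tickets in blocks $1,\dots,L$ with $w_i$, and checks that each result opens its puzzle. If any check fails, it outputs $0$. Otherwise,
$$g_\kappa(x)=(R_1\mathbf s_1,\dots,R_L\mathbf s_L),$$
where $\mathbf s_j$ is the concatenation of the solutions in block $j$.

Let $\mathcal C=\{g_\kappa\}$ and $\mathcal F=\{\mathcal D_\kappa\}$. The concepts have polynomial-size circuits, and the uniform vector $u$ gives the bound on point masses.

### 3.2 Solving Tickets with Queries

Let $f_j(x)$ be the $j$th symbol of $f(x)$, with $f_j(x)=0$ if $f(x)\notin(\mathbb F_2^b)^L$. The learner takes the header $H$, and hence the matrix $A$, from its first sample. It applies the following procedure to a ticket $\tau$ with hint $\eta$ in block $j$.

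> **Algorithm 1:** $\mathrm{Solve}(j,\tau,\eta)$
>
> 1. For each $\eta'$ within Hamming distance one of $\eta$, collect candidates as follows.
>    - If $j=1$, the candidate is $\eta'$.
>    - If $j>1$, perform $n^5$ trials. In each, draw a fresh sample $x'$ and overwrite a uniformly chosen position of block $j-1$ with $(\tau,\eta')$. Apply Fact 2.4, with $\delta=\alpha/4$, to $f_{j-1}(x')$ as a function of $R_{j-1}$. From each listed string, take the $n$ bits at the overwritten position as a candidate.
> 2. Return a candidate that opens the puzzle of $\tau$, if there is one.

For the rest of this subsection, suppose $\mathcal D=\mathcal D_\kappa$. Call block $j\le L$ *live* in zone $i$ if
$$\Pr[f_j(x)=R_j\mathbf s_j\mid x\text{ is in zone }i]\ge\alpha.$$

**Lemma 3.2.** *Let $j\in[L+1]$. Suppose $j=1$ or block $j-1$ is live in zone $i$. On a random point of zone $i$, Algorithm 1 solves all tickets of block $j$ with probability at least $1-2\alpha$.*

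*Proof.* One of the vectors $\eta'$ is the level-$(j-1)$ hint. This settles $j=1$.

Let $j>1$ and $d=d_{j-1}$, and condition on zone $i$. Let $G$ be the set of points for which $f_{j-1}(x)=R_{j-1}\mathbf s_{j-1}$ holds with probability at least $3\alpha/4$ when $R_{j-1}$ is redrawn. Liveness gives $\Pr[G]\ge\alpha/4$. Since $3\alpha/4\ge2^{-b}+\alpha/4$, Fact 2.4 applies at every point of $G$.

The hinted tickets $\xi_1,\dots,\xi_d$ of block $j-1$ are independent and identically distributed. Define
$$\pi(\xi)=\frac1d\sum_{\ell=1}^d\Pr[G\mid\xi_\ell=\xi].$$
Call $\xi$ *bad* if $\pi(\xi)<\alpha/(8d)$, and let $\zeta$ be the probability that a hinted ticket is bad. Then
$$\frac\alpha4\le\Pr[G]\le\sum_{\ell=1}^d\Pr[G\text{ and }\xi_\ell\text{ is bad}]+(1-\zeta)^d\le\frac\alpha8+\exp(-\zeta d).$$
Hence $\zeta\le\ln(8/\alpha)/d$.

A ticket of block $j$, paired with its level-$(j-1)$ hint, is distributed as $\xi_1$. The probability that any of these $d_j$ pairs is bad is at most
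$$d_j\zeta\le4^{-b}\ln(8/\alpha)\le\frac{\alpha^2}{4}\ln(8/\alpha)\le\alpha.$$

Consider a pair $\xi$ that is not bad. A trial draws a point of zone $i$ with probability $1/Z$, and the overwritten point then lies in $G$ with probability $\pi(\xi)$. So each trial finds the solution with probability at least $\alpha/(16dZ)\ge1/(8n^4)$. The probability that some such pair remains unsolved is at most $n^2\exp(-n/8)\le\alpha$. ∎

### 3.3 The Testable Learner

To examine a point $x$, run Algorithm 1 on all tickets in its first $L$ blocks. Call $x$ *mismatched* if, for some $j$, all tickets of block $j$ are solved and the concatenated answers $\hat{\mathbf s}_j$ satisfy $R_j\hat{\mathbf s}_j\ne f_j(x)$.

> **Algorithm 2:** the testable learner
>
> 1. Draw $400nZ^2$ samples and run Algorithm 1 on their links. Each solved link in zone $i$ gives a linear equation in $W_i$. Solve each zone's system if it has a unique solution.
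> 2. Call zone $i$ *unlocked* if step 1 produced a candidate for $w_i$ that opens $c_i$. Let $h_1$ follow the definition of $g_\kappa$, using these candidates, on points with header $H$ in unlocked zones. Let $h_1=0$ elsewhere, and let $h_0\equiv0$.
> 3. Call a point *doubtful* if its header is not $H$, or if it is neither in an unlocked zone nor mismatched. Estimate the probability that a fresh sample is doubtful to within $\varepsilon/8$. Output $\bot$ if the estimate exceeds $3\varepsilon/8$.
> 4. Estimate the agreements of $h_0$ and $h_1$ with $f$ to within $\varepsilon/4$. Output the one with the larger estimate.

The probability in step 3 includes the randomness of Algorithm 1, which is fresh for each sample. We take enough samples that all estimates are accurate with probability $0.99$.

*Proof of Theorem 3.1, part 1.* The running time is $n^{O(1)}$.

**Soundness.** Let $\mathcal D$, $f$ and $g=g_\kappa$ be arbitrary. We find $h\in\{h_0,h_1\}$ such that, whenever $x$ is not doubtful,
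$$g(x)=f(x)\quad\Longrightarrow\quad h(x)=f(x).\tag{1}$$
If the header of $\kappa$ is not $H$, then $g$ vanishes on all points with header $H$, and $h_0$ works.

Otherwise $A$ is good, so openings are unique. The candidates kept in step 2 are then the true $w_i$, and $h_1=g$ in unlocked zones. Now let $x$ be a mismatched point outside those zones. Either $g(x)=0=h_1(x)$, or all checks of $g$ succeed. In the latter case, the $j$th symbol of $g(x)$ is $R_j\hat{\mathbf s}_j\ne f_j(x)$ for some $j$, so $g(x)\ne f(x)$. Thus $h_1$ satisfies (1).

If the estimates are accurate and the algorithm accepts, a point is doubtful with probability at most $\varepsilon/2$. By (1), the better of $h_0,h_1$ is within $\varepsilon/2$ of the best concept. Step 4 loses at most another $\varepsilon/2$.

**Completeness.** Let $\mathcal D=\mathcal D_\kappa$, with $f$ arbitrary. Consider a zone in which some block is not live, and let $j$ be the first such block. By Lemma 3.2, block $j$ is solved except with probability $2\alpha$. Also, $f_j(x)=R_j\mathbf s_j$ has probability below $\alpha$. A point of this zone is therefore doubtful with probability at most $3\alpha$.

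If there are zones in which all $L$ blocks are live, let $i_0$ be the first. Lemma 3.2 with $j=L+1$ shows that a link in zone $i_0$ is solved with probability at least $3/4$. Its vector $v$ avoids any given proper subspace with probability at least $1/2$. So each sample in step 1 increases the rank of the system for $W_{i_0}$ with probability at least $1/(4Z)$, until the rank is $nZ$.

All the equations are correct. By Markov's inequality, $W_{i_0}$ is recovered with probability at least $0.99$, and every zone after $i_0$ is then unlocked. In that case a point is doubtful with probability at most $3\alpha+1/Z\le\varepsilon/4$. The algorithm therefore accepts with probability at least $0.98$. ∎

### 3.4 Hardness of Learning from Samples

*Proof of Theorem 3.1, part 2.* We may assume $T\le n^L$, since otherwise exhaustive search suffices.

**The experiment.** Choose $A,w_1,\dots,w_Z$ uniformly and set $c_i=Aw_i+e_i$. Generate $T$ training points and one test point as in Section 3.1. Use unconditioned $\mathrm{Bern}(1/8)^M$ noise throughout, and compute the labels directly from the sampled solutions. Run the learner for $T$ steps on the training examples. It *wins* if its hypothesis predicts the last symbol $R_L\mathbf s_L$ of the test label.

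Except with probability $Tn^{O(1)}\exp(-n)=o(1)$, the matrix $A$ is good and all noise vectors have weight at most $M/5$. Conditioned on this, the experiment is a legitimate run on $(\mathcal D_\kappa,g_\kappa)$ for a random key. So the learner wins with probability at least $\varepsilon/2$.

**The hybrids.** For $i=1,\dots,Z$ in order, make the following changes.

- (a) Replace $c_i$ and all ciphertexts in zone $i$ by uniform strings.
- (b) Go through the $T+1$ points one at a time. If a point is in zone $i$, replace its link bit by a uniform bit.

Either one of these $Z(T+2)$ steps changes the winning probability by at least $\delta=\varepsilon/(4Z(T+2))$, or the final winning probability is at least $\varepsilon/4$. This gives three cases.

*A step of type (a) changes it.* At this step, the link bits in zones before $i$ are already uniform. The remaining link bits do not involve $w_i$. Thus $w_i$ occurs only in noisy inner products with independent uniform vectors, namely the rows of $A$ and of the encryption matrices. We can simulate the experiment from noisy parity examples for $w_i$, and supplying uniform pairs instead gives the next hybrid. Fact 2.3 then recovers a uniform secret with probability $\Omega(\delta)$.

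*A step of type (b) changes it.* The ciphertext in the relevant link is already uniform. Its solution $s$ therefore occurs only in $As+e$ and in the link bit. We obtain a distinguisher between $\langle u,s\rangle$ and a uniform bit, given $(A,As+e,u)$, with advantage $\delta$. Equivalently, we can predict $\langle u,s\rangle$ with probability $1/2+\delta$. Averaging and Fact 2.4 with $b=1$ give a list containing $s$ with probability $\Omega(\delta)$.

*The final winning probability is at least $\varepsilon/4$.* Given $(A,As+e)$, use $As+e$ as the first puzzle in block $L$ of the test point. Its hint is zero and its ciphertext is uniform, so we can generate everything except the test label without knowing $s$. Since $\varepsilon/4\ge\alpha$, with probability at least $\alpha/4$ the hypothesis wins for at least a $3\alpha/4$ fraction of the matrices $R_L$. Applying Fact 2.4 to the hypothesis gives a list containing $s$ with probability at least $\alpha/8$.

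**Solving LSPN.** In each case we obtain, in time $(nT)^{O(1)}$ and with probability $(nT)^{-O(1)}$, a list containing the secret of a noisy parity instance. That secret is uniform either in $\mathbb F_2^n$ or among the vectors of weight $L$.

An arbitrary LSPN instance can be put in either form. For the first, add a known uniform parity to the labels. For the second, randomly permute the coordinates. We try all cases and steps, and repeat $(nT)^{O(1)}$ times with fresh randomness and examples. Finally, we test each candidate on $M$ new examples and accept it if it errs on at most $M/5$. By Hoeffding's inequality, this identifies the secret with high probability. ∎

## 4 A Matching Reduction from Learning to TL-Q

We now show that the exponent in Theorem 3.1 is the largest possible.

**Theorem 4.1.** *Suppose a $k$-label class $\mathcal C$ has a time-$t$ $\varepsilon$-TL-Q algorithm $\mathcal A$ over $\mathcal F$. Let $m=t+\lceil20/\varepsilon^2\rceil$, and suppose all point masses in $\mathcal F$ are at most $10^{-6}m^{-4}$. For every $16\varepsilon\le\gamma\le1/2$, there is a sample-based learner for $\mathcal C$ over $\mathcal F$ with excess error $15\gamma$ and running time $(tk/\varepsilon)^{O(E)}$, where*
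$$E=\frac{\log k}{\gamma\log(\gamma/\varepsilon)}+\frac{\log(1/\gamma)}{\gamma^3}.$$

For fixed $\gamma$, we have $E=O(1+\log k/\log(1/\varepsilon))$. The construction of Section 3 satisfies the hypothesis on point masses and has $tk/\varepsilon=n^{O(1)}$.

Put $V=tk/\varepsilon$. A *predictor* $p$ is a circuit mapping each $x$ to a probability vector $p_x$ on $Y$. Write $h_p(x)=\arg\max_a p_x(a)$.

The algorithm makes $V^{O(1)}$ estimates and random searches. We amplify each so that all succeed together with probability $2/3$. It also makes $V^{O(1)}$ updates, each of which shrinks a probability by at most a factor of two. Arithmetic with $V^{O(1)}$ bits therefore causes only exponentially small errors, which we suppress.

### 4.1 Auditing Examples with a Predictor

Fix a predictor $r$. The *$r$-audit* takes $m$ pairs $(x_i,z_i)$ and runs $\mathcal A$ with $x_1,\dots,x_t$ as its samples. A query to one of these points is answered with its label, using the first occurrence if there are several. Any other query $x$ is answered by a draw from $r_x$, which is remembered.

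Define the *score* of $h$ on $(x,z)$ to be $\mathbf 1[h(x)=z]-\max_a r_x(a)$. The audit *passes* if $\mathcal A$ outputs a hypothesis $h$ and, on the last $m-t$ pairs,

- the average score of $h$ is at most $\varepsilon$, and
- the average score of $h_r$ is at least $-\varepsilon$.

**Lemma 4.2.** *Let the pairs be independent copies of $(x,z)$, where $x\sim\mathcal D\in\mathcal F$. Put $\rho=\mathbb E[\max_a r_x(a)]$.*

1. *If $z\sim r_x$, the audit passes with probability at least $0.8$.*
2. *If the audit passes with probability at least $0.3$, then $\Pr[h_r(x)=z]\ge\rho-2\varepsilon$, and $\Pr[g(x)=z]\le\rho+4\varepsilon$ for all $g\in\mathcal C$.*

*Proof.* By Hoeffding's inequality, an average of at least $20/\varepsilon^2$ independent scores deviates from its mean by $\varepsilon$ in a given direction with probability at most $\exp(-10)$.

For part 1, draw a function $f$ with independent values $f(x)\sim r_x$. Unless two samples coincide, which has probability below $0.01$, the simulation can be coupled with a run on $(\mathcal D,f)$. Completeness gives a hypothesis with probability at least $0.89$. Every hypothesis has expected score at most zero, and $h_r$ has expected score exactly zero. Part 1 follows.

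The first inequality of part 2 follows directly from Hoeffding's inequality. For the second, suppose some $g\in\mathcal C$ has expected score above $4\varepsilon$.

Draw a pool of $P=100m^2$ independent copies of $(x,z)$. With probability at least $0.99$, their inputs are distinct and $g$ has average score above $3\varepsilon$ on the pool. Let $\mathcal D'$ be uniform on these inputs. Let $f'$ take the pool's labels on the pool, and independent values drawn from $r_x$ elsewhere.

Choose $m$ pairs from the pool with replacement. Run a modified audit on them that answers all queries with $f'$. This is a legitimate run of $\mathcal A$ on $(\mathcal D',f')$. By soundness, with probability at least $0.9$ it outputs either $\bot$ or a hypothesis with pool score above $2\varepsilon$. Hence the modified audit passes with probability at most $0.12$.

The $m$ chosen indices are distinct except with probability $0.005$. Given distinct indices, the chosen pairs are independent copies of $(x,z)$. Run the original audit on them, using the same draws from $r$ off the pool. The two audits agree unless the pool has repeated inputs or the original audit queries one of the other $P-t$ pool inputs. Those inputs are independent of its queries, so the latter event has probability at most $tP\max_x\mathcal D(x)<0.01$. The original audit therefore passes with probability below $0.2$, a contradiction. ∎

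### 4.2 Improving a Predictor in Phases

Let $(x,y)$ be drawn from the data, and let $p_x^*$ be the conditional law of $y$. For a predictor with positive entries, define
$$\Phi(p)=\mathbb E\left[\ln\frac{p^*_x(y)}{p_x(y)}\right]\ge0.$$

The *$(p,r)$-relabeling* of $(x,y)$ is the following pair $(x,z)$. With probability $\min\{1,r_x(y)/p_x(y)\}$, set $z=y$. Otherwise draw $z$ with probability proportional to $\max\{r_x(z)-p_x(z),0\}$. If $y\sim p_x$, then $z\sim r_x$.

**Lemma 4.3** (One phase). *Let $q,r$ be predictors of size at most $S$, where $q$ is positive and $\Phi(q)\le\ln(2k)$. In time $\mathrm{poly}(S,V)$, we can find a positive predictor $p$ of size $S\cdot V^{O(1)}$ such that $\Phi(p)\le\Phi(q)$ and the $(p,r)$-relabeled data pass the $r$-audit with probability at least $0.3$.*

*Proof.* Start with $p=q$. Estimate the passing probability to within $0.05$, and stop if the estimate is at least $0.35$. Otherwise the probability is at most $0.4$, whereas pairs labeled by $r$ pass with probability at least $0.8$.

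Choose a uniform position $i\in[m]$. Fill the earlier positions with relabeled data and the later positions with pairs labeled by $r$. Fix these pairs and the audit's coins. Let $\phi(x,a)$ indicate that the audit fails when $(x,a)$ occupies position $i$. By telescoping, the advantage
$$\mathbb E[\phi(x,z)]-\mathbb E_x\,\mathbb E_{a\sim r_x}[\phi(x,a)]$$
has mean at least $0.4/m$ over the choice of $\phi$. It is at most one, so it is at least $0.3/m$ with probability at least $0.1/m$. By sampling and estimation, we find a $\phi$ with advantage at least $\beta=0.2/m$.

Define
$$\Delta_x(a)=\mathbb E[\phi(x,z)\mid x,\ y=a]-\mathbb E_{a'\sim r_x}[\phi(x,a')]\in[-1,1],$$
where the first expectation is over the relabeling. The relabeling carries $p_x$ to $r_x$, so $\sum_a p_x(a)\Delta_x(a)=0$. We may therefore replace $p_x(a)$ by $p_x(a)(1+\beta\Delta_x(a)/2)$.

We have $\mathbb E[\Delta_x(y)]\ge\beta$, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. So this update lowers $\Phi$ by at least $\beta^2/4$, and there are $O(m^2\log(2k))$ updates.

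The circuit for $\phi$ contains $V^{O(1)}$ copies of $r$ and no copy of $p$, because the other pairs are constants. An update reads the already computed vector $p_x$, evaluates $r_x$, and evaluates $\phi(x,a)$ for all $a$. It therefore adds only $S\cdot V^{O(1)}$ gates. ∎

Let $\Psi(\theta)=\ln\frac{1+\theta}{2\sqrt\theta}$. This function is nonnegative, and it is increasing for $\theta\ge1$. Moreover,
$$\Psi(\lambda)\ge\tfrac14\ln\lambda\quad(\lambda\ge16),\qquad \Psi(1+\gamma)\ge\gamma^2/18\quad(0<\gamma\le1).\tag{2}$$
The first bound follows from $\Psi(\lambda)\ge\frac12\ln\lambda-\ln2$. The second follows from $\Psi(\theta)=-\frac12\ln\big(1-(\frac{\theta-1}{\theta+1})^2\big)$.

**Lemma 4.4.** *Fix $\lambda>1$ and an efficient rule that computes $r_x$ from $q_x$. Start from a positive predictor $q^0$ with $\Phi(q^0)\le\ln(2k)$. After at most $1+\Phi(q^0)/(\gamma\Psi(\lambda))$ phases, we obtain $q$, the corresponding $r$, and a predictor $p$ satisfying the conclusion of Lemma 4.3, such that*
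$$\Pr[p_x(y)>\lambda q_x(y)]\le2\gamma.$$

*Proof.* After each phase, estimate this probability to within $\gamma/2$. Stop if the estimate is at most $3\gamma/2$. Otherwise the probability exceeds $\gamma$, and we begin a new phase with $(p+q)/2$ in place of $q$.

Put $\theta=p_x(y)/q_x(y)$. Then $\mathbb E[\ln\theta]=\Phi(q)-\Phi(p)\ge0$, so
$$\Phi(q)-\Phi\Big(\frac{p+q}2\Big)=\mathbb E\Big[\ln\frac{1+\theta}2\Big]=\mathbb E[\Psi(\theta)]+\frac12\mathbb E[\ln\theta]\ge\gamma\Psi(\lambda).$$
Since $\Phi\ge0$, the bound on the number of phases follows. ∎

### 4.3 Proof of Theorem 4.1

We apply Lemma 4.4 twice.

**Finding short lists.** We first compute sets $\Lambda(x)\subseteq Y$ of size at most $16/\gamma$ such that
$$\Pr[g(x)=y\text{ and }y\notin\Lambda(x)]\le8\gamma\qquad\text{for all }g\in\mathcal C.\tag{3}$$
If $k\le16/\gamma$, take $\Lambda(x)=Y$. Otherwise replace $\varepsilon$ by $\max\{\varepsilon,1/k\}$, which preserves all hypotheses.

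Let $q^0$ be uniform, so that $\Phi(q^0)\le\ln k$, and let $\lambda=\gamma/\varepsilon\ge16$. Form $r_x$ by capping every entry of $q_x$ at $\varepsilon$ and spreading the removed mass uniformly over $Y$. Then
$$\min\{q_x(a),\varepsilon\}\le r_x(a)\le2\varepsilon.$$
Apply Lemma 4.4, and set $\Lambda(x)=\{a:p_x(a)>\gamma\}$. This set has size at most $1/\gamma$.

If $y\notin\Lambda(x)$ and $p_x(y)\le\lambda q_x(y)$, then $r_x(y)/p_x(y)\ge1/\lambda$. The relabeling keeps such a label with probability at least $1/\lambda$. By Lemma 4.2, the left side of (3) is therefore at most
$$2\gamma+\lambda\Pr[g(x)=z]\le2\gamma+6\lambda\varepsilon=8\gamma.$$

By (2), this step uses $O(1+\log k/(\gamma\log\lambda))$ phases. If $\varepsilon$ was increased to $1/k$, then $\lambda=\gamma k$ and this number is $O(\log(1/\gamma)/\gamma)$. In both cases it is $O(E)$.

**Choosing a label.** Let $y'=y$ if $y\in\Lambda(x)$, and let $y'$ be uniform in $Y$ otherwise. We now treat $(x,y')$ as the data. Start from
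$$q^0_x(a)=\frac{\mathbf 1[a\in\Lambda(x)]+1/k}{|\Lambda(x)|+1}.$$
The numerator is at least $\Pr[y'=a\mid x]$. Hence $\Phi(q^0)\le\mathbb E\ln(|\Lambda(x)|+1)$, which is at most both $\ln(2k)$ and $\ln(17/\gamma)$.

Apply Lemma 4.4 with $r=q$ and $\lambda=1+\gamma$, and output $h_r$. By (2), this uses $O(\log(1/\gamma)/\gamma^3)$ phases. The final relabeling satisfies $\Pr[z\ne y']\le2\gamma+(1-1/\lambda)\le3\gamma$. For every $g\in\mathcal C$, (3) and Lemma 4.2 give
$$\begin{aligned}
\Pr[g(x)=y]&\le\Pr[g(x)=y']+8\gamma\\
&\le\Pr[g(x)=z]+11\gamma\\
&\le\Pr[h_r(x)=z]+11\gamma+6\varepsilon\\
&\le\Pr[h_r(x)=y']+14\gamma+6\varepsilon\\
&\le\Pr[h_r(x)=y]+15\gamma.
\end{aligned}$$
The last step uses $\Pr[y\notin\Lambda(x)]/k\le\gamma/16$ and $\varepsilon\le\gamma/16$.

Each of the $O(E)$ phases multiplies the circuit size by $V^{O(1)}$. The total time is polynomial in the final size, and so is $V^{O(E)}$. ∎

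## 5 Separations over the Uniform Distribution

Let $\mathcal U$ denote the uniform distribution on the domain.

### 5.1 Long Labels and Modular Square Roots

A *Williams integer* is a product $N=P_1P_2$ of $n$-bit primes with $P_1\equiv3$ and $P_2\equiv7\pmod 8$. The numbers $\pm1,\pm2$ represent the four cosets of the squares in $\mathbb Z_N^*$, and squaring permutes the squares. So every unit is uniquely of the form $\mu y^2$, where $\mu\in\{\pm1,\pm2\}$ and $y$ is a square in $\mathbb Z_N^*$.

For a $4n$-bit integer $x$, let $g_N(x)=(N,y)$ if $x\equiv\mu y^2$ is such a representation. Let $g_N(x)=(N,0)$ if $x$ is not a unit. Given the factors of $N$, this function is computable in polynomial time. Labels are pairs of $2n$-bit integers.

**Theorem 5.1.** *For every $\varepsilon>0$, the class $\{g_N\}$ has an $\varepsilon$-TL-Q algorithm over $\mathcal U$ with running time $\mathrm{poly}(n/\varepsilon)$. If a polynomial-time sample-based learner achieves agreement $1/\mathrm{poly}(n)$ on noiseless uniform examples, then Williams integers can be factored in randomized polynomial time.*

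For any $N\ge2$, call a label $(N,y)$ *valid at $x$* if $\gcd(x,N)>1$ or $x\equiv\mu y^2\pmod N$ for some $\mu\in\{\pm1,\pm2\}$. Let $v_{\mathcal D}(N)$ be the probability, over $x\sim\mathcal D$, that $f(x)$ is valid at $x$ and has first component $N$. Then $\mathrm{agr}_{\mathcal D}(g_N,f)\le v_{\mathcal D}(N)$.

**Lemma 5.2** (Rabin's attack). *Let $N$ be a Williams integer with $v_{\mathcal U}(N)\ge\beta\ge2^{-n/2}$. With queries to $f$, we can factor $N$ in time $\mathrm{poly}(n/\beta)$ with probability $0.99$.*

*Proof.* Choose a uniform unit $u$, a uniform $\mu$, and a uniform input $x\equiv\mu u^2\pmod N$. The law of $x$ is within total variation distance $O(2^{-n})$ of $\mathcal U$. So with probability at least $\beta/2$, the query $f(x)$ returns $(N,y)$ with $y^2\equiv u^2$. Given $x$, the value $u$ is uniform among four square roots. Thus $\gcd(u-y,N)$ is a prime factor with conditional probability $1/2$. Repeat $O(1/\beta)$ times. ∎

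*Proof of Theorem 5.1.* If $\varepsilon<2^{-n/4}$, empirical risk minimization over the whole class takes time $\mathrm{poly}(1/\varepsilon)$.

Otherwise, draw $O(n/\varepsilon^2)$ points from each of $\mathcal D$ and $\mathcal U$, and query their labels. With probability $0.99$, the empirical values $\hat v_{\mathcal D}(N)$ and $\hat v_{\mathcal U}(N)$ are within $\varepsilon/10$ of the true values for all $N$. Reject if $\hat v_{\mathcal D}(N)>\hat v_{\mathcal U}(N)+\varepsilon/5$ for some $N$. This test is complete.

If the test passes, run Lemma 5.2 with $\beta=\varepsilon/2$ on every modulus seen. List the concepts $g_N$ for the Williams integers that are factored. Using fresh samples, output a listed concept within $\varepsilon$ of the best on the list. If the list is empty, output any hypothesis.

For soundness, let $g_N$ be optimal. If its agreement is at most $\varepsilon$, every output is acceptable. Otherwise $N$ is seen, and passing the test implies $v_{\mathcal U}(N)\ge v_{\mathcal D}(N)-2\varepsilon/5>\varepsilon/2$. So $g_N$ is listed with probability $0.99$.

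For hardness, given $N$, choose a uniform square $y\in\mathbb Z_N^*$, a uniform $\mu$, and a uniform input $x\equiv\mu y^2$. The pair $(x,(N,y))$ is within distance $O(2^{-n})$ of a uniform example of $g_N$. Run the learner on such pairs, and apply Lemma 5.2 with its hypothesis in place of $f$. ∎

### 5.2 Two Labels and a Quadratic Speedup

The last example scales down the idea of Feldman's separation [Fel09] until the distribution can be tested directly.

**Theorem 5.3.** *Suppose pseudorandom functions exist, and fix $\delta>0$. Some Boolean class of polynomial-size circuits has a $(1/n)$-TL-Q algorithm over $\mathcal U$ with time $t=\mathrm{poly}(n)$. However, no polynomial-time learner given $t^{2-\delta}$ noiseless uniform examples achieves error $1/5$ with probability $2/3$.*

We use two known algorithms.

- **Closeness testing [CDVV14, DK16].** Suppose one of two distributions on $N$ elements has $\ell_2$ norm $O(N^{-1/2})$. Then $O(\sqrt N/\alpha^2)$ samples from each, and nearly linear time in that number, suffice to distinguish equality from total variation distance above $\alpha$ with probability $0.99$.
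- **Polynomial reconstruction [Sud97].** Given $P$ distinct pairs in $\mathbb F_Q^2$, one can list in time $\mathrm{poly}(P,Q)$ all polynomials of degree at most $d$ that pass through at least $3\sqrt{dP}$ of them.

*Proof.* Let $\alpha=1/(10n)$. Let $Z$, $Q$ and $J$ be the least powers of two that are at least $10n$, $n^7$ and $n^C$, respectively, where $C$ is a large constant. Identify $\mathbb F_Q$ with $\mathbb F_2^{\log Q}$.

An input consists of a *cell* $(i,u,z,r)\in[Z]\times[J]\times\mathbb F_Q^2$ and $n$ further bits, which the concepts ignore. The extra bits ensure that $\mathcal U$ satisfies the norm condition of [LQ25]. We call $i$ the zone and $(i,u)$ the row.

A concept has keys $w_1,\dots,w_Z\in\{0,1\}^n$. Let $P_i$ be the polynomial whose coefficients are the bits of $w_{i+1},\dots,w_Z$. Let $a_{i,u}\in\mathbb F_Q[z]$ have degree below $n$, with coefficients given by the pseudorandom function with key $w_i$ at $u$. The label is
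$$\big\langle z^nP_i(z)+a_{i,u}(z),\ r\big\rangle.$$

**Testing.** Compare the laws of $(\mathrm{cell}(x),f(x))$ under $\mathcal D$ and $\mathcal U$ using the closeness tester with distance $\alpha$. Reject if it reports a difference. Under $\mathcal U$, each outcome has probability at most $1/(ZJQ^2)$, so the test takes time $\sqrt J\,n^{O(1)}$. All concepts and hypotheses depend only on the cell. It therefore suffices to achieve excess error $4\alpha$ under $\mathcal U$, since this gives excess error $6\alpha<1/n$ under $\mathcal D$.

**Learning.** In every zone, sample $O(1/\alpha)$ rows and query one uniform point in each of their cells. For each row and each $z$, list the values $c$ for which $\langle c,r\rangle$ matches at least a $1/2+\alpha/8$ fraction of the answers. By Parseval's identity there are at most $16/\alpha^2$ such values. Find all polynomials of degree below $n+nZ$ that pass through at least $\alpha Q/8$ listed pairs $(z,c)$. Reconstruction applies because $Q=\omega(nZ/\alpha^4)$.

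Each polynomial found in zone $i$ proposes keys for all later zones. Form a hypothesis that uses these keys on the later zones, and the estimated majority label on each other zone. Also include the hypothesis that uses majority labels everywhere. Select the best hypothesis to within $\alpha$.

Let $g$ be optimal under $\mathcal U$, and let $i_0$ be the first zone where its agreement is at least $1/2+\alpha$. At least an $\alpha/2$ fraction of that zone's rows have agreement at least $1/2+\alpha/2$. With high probability, the answers in some sampled row therefore have agreement at least $1/2+\alpha/4$. In that row the correct value is listed for at least $\alpha Q/8$ values of $z$, so the true later keys are proposed.

The resulting hypothesis loses at most $2\alpha$ on earlier zones and at most $1/Z\le\alpha$ on zone $i_0$. If $i_0$ does not exist, the majority hypothesis loses at most $2\alpha$. Including selection, the excess error is at most $4\alpha$.

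The total time is $t=\sqrt J\,n^{O(1)}$, where the implied exponent does not depend on $C$. For large $C$, we have $t^{2-\delta}\le J$.

**Hardness.** Choose random keys, $J$ training points and one test point. Except with probability $ZJ/(n+1)!$, no row receives more than $n$ points.

For $i=1,\dots,Z$, first replace the pseudorandom function with key $w_i$ by a random function, and then replace $P_i$ by zero. The first change is computationally undetectable, because $w_i$ no longer occurs in any $P_{i'}$. The second preserves the law of the labels when no row is overloaded, because a uniform polynomial of degree below $n$ takes independent uniform values at any $n$ points.

After these changes, the test label is a fair coin independent of the learner's view, unless a row is overloaded, $r=0$, or its triple $(i,u,z)$ occurs in the training set. These exceptions have probability $o(1)$. So every polynomial-time learner has expected agreement at most $1/2+o(1)$. Error $1/5$ with probability $2/3$ would give expected agreement at least $8/15$. ∎
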